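# Short lists with short programs at every overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a standard universal machine. We give a deterministic polynomial-time algorithm that maps an $n$-bit string $x$ to a list of programs. For every $1\le c\le n$, the first $n^{1+o(1)}(C(x)+c)^2/c^3$ entries contain a description of $x$ of length at most $C(x)+c+O(1)$. Thus, for fixed $\varepsilon>0$, overhead $\varepsilon n$ is reached with $n^{o(1)}$ entries, and length $(1+\varepsilon)C(x)+O(1)$ is reached with $n^{1+o(1)}$ entries. The latter bound is optimal up to the factor $n^{o(1)}$. For constant overhead our bound is $n^{3+o(1)}$. This improves the published bound $n^{6+\delta}$, but does not meet the quadratic lower bound.

## 1 Introduction

A shortest description of a string cannot be computed. How many candidates must an efficient algorithm propose if one of them has to be within $c$ bits of the shortest? Bauwens, Makhlin, Vereshchagin and Zimand [BMVZ] showed that for $n$-bit strings and a suitable constant $c$, a computable list of size $O(n^2)$ suffices. They also proved a lower bound of $\Omega(n^2/c^2)$, and obtained polynomial-time lists with overhead $O(\log n)$. Teutsch [Teu] obtained constant overhead in polynomial time with lists of size $n^{7+\delta}$. Zimand [Zim] simplified the proof and reduced the size to $n^{6+\delta}$, which is the best published bound that we know. With randomness, polynomial time gives lists of size $n$ with overhead $O(\log^2 n)$ [BZ].

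The lower bound decreases as the overhead grows, but these polynomial-time upper bounds do not. We construct one list that becomes more accurate the further it is read.

**Theorem 1.** *For every standard machine $U$ there are a constant $c_0$ and a deterministic polynomial-time algorithm $f$ with the following property. For every string $x$ of sufficiently large length $n$ and every integer $1\le c\le n$, the first*
$$n^{1+o(1)}\cdot\frac{(C(x)+c)^2}{c^3}$$
*entries of the list $f(x)$ contain a $(c+c_0)$-short program for $x$. The $o(1)$ term is $O(1/\sqrt{\log\log n})$, uniformly in $x$ and $c$.*

Here $C(x)$ is the least length of a string $p$ with $U(p)=x$. Such a $p$ is *$c$-short* if $|p|\le C(x)+c$. The machine $U$ is *standard* if every machine $V$ has a polynomial-time translator $t$ with $U(t(p))=V(p)$ and $|t(p)|\le|p|+O(1)$.

**Corollary 2.** *In the setting of Theorem 1, for all $1\le c\le n$ and $0<\varepsilon\le1$:*

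1. *the first $n^{o(1)}(n/c)^3$ entries contain a $(c+c_0)$-short program for $x$;*
2. *the first $n^{1+o(1)}/(\varepsilon^2c)$ entries contain a program for $x$ of length at most $(1+\varepsilon)C(x)+c+c_0$.*

The first item uses $C(x)\le n+O(1)$. For the second, apply the theorem with overhead $\min(n,\lfloor\varepsilon C(x)\rfloor+c)$.

The first item with $c=1$ strengthens the theorem of [Teu, Zim]. With $c=\varepsilon n$ it gives lists of subpolynomial size. For fixed $\varepsilon$, the second item is optimal up to $n^{o(1)}$ for every $c$, even among computable lists (Proposition 15). Whether constant overhead is possible in polynomial time with quadratic lists remains open.

**Proof overview.** As in [MRS, BMVZ], programs are right nodes of a bipartite graph, and the decompressor runs an on-line matching algorithm. We need to map a set of about $2^k$ strings almost injectively into strings of length about $k+c$, using few maps.

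Following Ta-Shma [Ta], we guess where to cut $x$ into a head and a tail so that, given the head, the tail has about $c$ bits of entropy. We hash the tail to about $c$ bits, and use the result as the seed for hashing the head. There are three choices to enumerate: the value of $k$, the cut, and the hash function for the tail. Each should have about $n/c$ possibilities.

The last choice is the difficult one. We need about $n/c$ hash functions that lose no entropy. The expanders of [GUV] have degree at least $n$, which is too much when $c$ is large. Our construction repeatedly replaces the string by a random symbol of its Reed–Solomon encoding. It also keeps short hashes of all small sets of symbols. The hash of a set of symbols can be decoded if the string still has entropy given these symbols, because that entropy supplies a seed. If the set is maximal with this property, then any further symbol leaves little entropy. What is left is treated recursively, with the same later random choices.

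## 2 The proof

Logarithms are binary and $n$ is sufficiently large. Put
$$\omega=2^{\log n/\sqrt{\log\log n}},$$
and write $A\lesssim B$ if $A\le B\,\omega^{O(1)}$. In particular, $\mathrm{poly}(\log n)\lesssim1$.

A graph or a family of maps is *explicit* if it can be evaluated in time $\mathrm{poly}(n)$, given its parameters. The finite fields of characteristic two used below are explicit by [Sho]. We write $\Gamma(S)$ for the set of neighbors of $S$, and $f_v$ for the polynomial whose coefficients are the bits of $v$. A $(\kappa,\epsilon)$-*extractor* maps any source of min-entropy at least $\kappa$, together with an independent uniform seed, to a distribution $\epsilon$-close to uniform.

We use the following published results.

**Theorem 3 (Guruswami, Umans, Vadhan [GUV]).**

*(a) For positive integers $L,b,\rho,\sigma$ there is a map $G:\{0,1\}^L\times\{0,1\}^b\to\{0,1\}^{\rho b}$, computable in time $\mathrm{poly}(L,b,\rho,\sigma)$, such that every $S$ with $|S|\le2^{\rho\sigma}$ satisfies*
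$$\sum_z\bigl(|S|-|G(S,z)|\bigr)\le\lceil L/b\rceil\,\rho\,2^\sigma|S|.$$

*(b) For $\kappa\le L$ there are polynomial-time $(\kappa,\epsilon)$-extractors on $L$ bits with seed length $O(\log(L/\epsilon))$ and output length at least $\kappa/2$.*

*(c) There are also such extractors with seed length $d=\log L+O(\log\kappa\cdot\log(\kappa/\epsilon))$ and output length $\kappa+d-2\log(1/\epsilon)-O(1)$.*

Part (a) is the Parvaresh–Vardy expander over the field of size $2^b$, with powering parameter $2^\sigma$ and $\rho$ output symbols.

**Theorem 4 (Ta-Shma, Umans, Zuckerman [TUZ]; see the Disperser Lemma in [Teu]).** *For $t\le L$ there is a polynomial-time graph from $\{0,1\}^L$ to $\{0,1\}^t$, of left degree $\mathrm{poly}(L)$, in which any $2^t$ left nodes are adjacent to at least half of the right nodes.*

**Theorem 5 (Zuckerman [Zuc]).** *There is a constant $C_1$ such that for $0<\delta\le1/2$ and $1\le\lambda\le d\le\delta^{C_1}b$ there is a polynomial-time graph from $\{0,1\}^b$ to $\{0,1\}^d$, of left degree at most $\delta^{-C_1}b/\lambda$, in which every set of at least $2^{\delta b}$ left nodes has at least $2^{d-\lambda}$ neighbors.*

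This is Zuckerman's disperser, in its form for subconstant $\delta$, with the output truncated.

The theorem rests on the graphs in the next two lemmas.

**Lemma 6.** *There is a constant $\alpha\ge2$ such that for integers $\omega^\alpha\le g\le n$ and $0\le k\le4n$ there is an explicit graph $G_{n,k,g}$ with these properties:*

1. *Its left side is $\{0,1\}^n$ and its right side is $\{0,1\}^{k+\Delta}$, where $g\le\Delta\lesssim g$.*
2. *Its left degree is $\lesssim n(k+g)/g^2$.*
3. *Every set $S$ of left nodes with $2^{k-4g}\le|S|\le2^k$ has at least $2|S|$ neighbors.*

**Lemma 7.** *For $2\le k\le2n$ there is an explicit graph $F_{n,k}$ from $\{0,1\}^n$ to $\{0,1\}^{k-2}$, of left degree $\lesssim nk$, in which any $2^k$ left nodes are adjacent to at least a quarter of the right nodes.*

Their proofs come after that of Theorem 1.

### 2.1 From graphs to lists

In on-line matching, left nodes are requested one at a time, and each must immediately receive a neighbor of its own. The following lemma is a simple variant of a result of Feldman, Friedman and Pippenger [FFP].

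**Lemma 8.** *Suppose a finite graph has left degree at most $D$, and $|\Gamma(A)|\ge2|A|$ for all sets $A$ of at most $2DK$ left nodes. Then an algorithm given the graph can serve any $K$ requests on-line.*

*Proof.* We keep a set $Z$ of matched left nodes that contains all requested nodes. After $j$ requests it satisfies:

- (i) $|Z|\le Dj$ and $|\Gamma(Z)|\le Dj+|Z|$;
- (ii) every set $A$ of at most $DK$ left nodes outside $Z$ has at least $|A|$ neighbors outside $\Gamma(Z)$.

Initially $Z$ is empty. Suppose the $j$-th request is $x\notin Z$. Set $Z'=Z\cup\{x\}$, and as long as some $A$ violates (ii) for $Z'$, add $A$ to $Z'$.

Adding $A$ creates fewer than $|A|$ new neighbors, so $|\Gamma(Z')|\le Dj+|Z'|$ throughout. If $|Z'|\le Dj$ before an addition, then $|Z'|\le2DK$ after it. Expansion then gives $2|Z'|\le Dj+|Z'|$, so again $|Z'|\le Dj$. Thus the final $Z'$ satisfies (i) and (ii).

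By (ii) for $Z$ and Hall's theorem, $Z'\setminus Z$ can be matched outside $\Gamma(Z)$. Do so, and replace $Z$ by $Z'$. ∎

**Proof of Theorem 1.** We define a decompressor $V$ with two kinds of programs.

*Programs for large overhead.* These consist of the bit $0$, a self-delimiting code for $(n,k,g)$, and a right node $p$ of $G_{n,k,g}$.

The machine first finds by exhaustive search a largest set $B$ of left nodes with $|B|\le2^k$ and $|\Gamma(B)|<2|B|$. If there is none, it takes $B=\emptyset$. By Lemma 6, $|B|<2^{k-4g}$. Hence each element of $B$ has complexity at most $k-4g+O(\log n)\le k-2g$.

Every set $A$ of at most $2^{k-1}$ left nodes outside $B$ has at least $2|A|$ neighbors, since otherwise $A\cup B$ would contradict the choice of $B$. The machine enumerates the $n$-bit strings outside $B$ of complexity at most $k-g$ and matches them by Lemma 8. The lemma applies because there are fewer than $2^{k-g+1}$ requests and the degree is at most $n^3\le2^{g-3}$. The machine outputs the requested string that is matched to $p$.

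Given $x$ and $g$, take the multiple $k$ of $g$ with $k-2g<C(x)\le k-g$. Then $k\le4n$ and $x\notin B$. So some neighbor of $x$ in $G_{n,k,g}$ gives a program for $x$ of length at most
$$C(x)+2g+\Delta+O(\log n)\le C(x)+g\,\omega^{\alpha'},\tag{1}$$
where $\alpha'$ is a constant.

*Programs for constant overhead.* Fix a large constant $r_0$. The *class* of $x$ is the least $r\ge r_0$ with $|x|<2^r$. Let $\hat x=x10\ldots0$ have length $2^r$.

We define a graph $H_k$ with right side $\{0,1\}^{k+3}$. A string $x$ of class $r$ is a left node if $k\le2^{r+1}$. Put $k'=k-2-\lceil2\log r\rceil$. If $k'<2$, join $x$ to all right nodes. Otherwise join it to all right nodes that extend a neighbor of $\hat x$ in $F_{2^r,k'}$. In this case any $2^{k'}$ left nodes of class $r$ have at least $2^{k+1}$ neighbors. In both cases a string of length $n$ has degree $\lesssim n(k+1)$.

We match as in [BMVZ]. Run all $U$-programs in parallel. When a program of length $k$ outputs a left node $x$ of $H_k$, offer $x$ to $H_k$. If $x$ has a free neighbor there, match it. Otherwise $H_k$ rejects $x$, and we offer it to $H_{k-1}$. Repeated offers of a string to the same graph are ignored. Set $V(1p)=x$ when $p$ is matched to $x$.

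Suppose $H_k$ receives at most $2^{k+1}$ offers. If it rejects a string, it uses fewer than $2^{k+1}$ right nodes, and these include all neighbors of rejected strings. So it rejects fewer than $2^{k-2}/r^2$ strings of class $r$, and none if $k'<2$. In total it rejects fewer than $2^{k-1}$ strings. Then $H_{k-1}$ receives at most $2^{k-1}+2^{k-1}=2^k$ offers.

By downward induction, the bound on offers holds for all $k$ at every moment. The graph $H_0$ rejects nothing. Also $C(x)\le2^{r+1}$ if $r_0$ is large. Hence $x$ has a program $1p$, where $p$ is a neighbor of $x$ in some $H_k$ with $k\le C(x)$. Its length is at most $C(x)+4$.

*The list.* Given $x$ of length $n$, form the following blocks, where $\kappa\le8n$ and $g$ range over powers of two.

- $A_\kappa$ contains the programs given by the neighbors of $x$ in the graphs $H_k$ with $k\le\kappa$. Its size is $\lesssim n\kappa^2$.
- $B_{\kappa,g}$, for $\omega^\alpha\le g\le\min(\kappa,n)$, contains the programs given by the neighbors of $x$ in the graphs $G_{n,k,g}$, where $k\le\min(\kappa,4n)$ is a multiple of $g$. Its size is $\lesssim n\kappa^2/g^3$.

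Output the blocks in order of increasing size, translating each program from $V$ to $U$. This takes polynomial time. There are $O(\log^2n)$ blocks, so a block of size $M$ lies within the first $O(M\log^2n)$ entries.

If $c<2\omega^{\alpha+\alpha'}$, use $A_\kappa$ with the least $\kappa>C(x)$. Otherwise let $g$ be the largest power of two not exceeding $c/\omega^{\alpha'}$, and use $B_{\kappa,g}$ with the least $\kappa\ge C(x)+2g$; here (1) applies. In both cases the block has size $\lesssim n(C(x)+c)^2/c^3$ and contains a $(c+O(1))$-short program. ∎

### 2.2 Proof of Lemma 7

Apply $G_{n,k,g}$ with $g=\lceil\omega^\alpha\rceil$. It has degree $\lesssim nk$, and $\log n\le\Delta\lesssim1$. It now suffices to give a graph of degree $\mathrm{poly}(\Delta)$ from $\{0,1\}^{k+\Delta}$ to $\{0,1\}^{k-2}$ in which every set $S$ of size $2^k$ covers a quarter of the right side. We use the method of Goldreich and Wigderson [GW] for sources of small deficiency.

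Let $\ell$ be a large constant multiple of $\Delta$. If $k+\Delta\le\ell$, use Theorem 4. Otherwise write each string as $(p_1,p_2)$, with $|p_2|=\ell$ and $|p_1|=m=k+\Delta-\ell$.

Discard the elements of $S$ whose first part is shared by fewer than $2^{\ell-\Delta-1}$ elements. At least $2^{k-1}$ elements remain. Let $(P_1,P_2)$ be uniform on them. Then $P_1$ has min-entropy at least $m-\Delta-1$. Given any value of $P_1$, the variable $P_2$ has min-entropy at least $\ell-\Delta-1$.

Let $\mathrm{Gen}:\{0,1\}^s\to\{0,1\}^m$ be a generator with bias $2^{-\Delta-3}$ and $s=O(\Delta)$ [NN]. By Parseval's identity, $P_1\oplus\mathrm{Gen}(z)$ is $1/8$-close to uniform for an independent uniform $z$. Choose $\ell$ so that $\ell-\Delta-1\ge2s$. Theorem 3(b) gives an extractor $\mathrm{Ext}$ for $P_2$ with $s$ output bits, error $1/8$ and $\mathrm{poly}(\Delta)$ seeds. For a uniform seed $y$, the variable
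$$Q=P_1\oplus\mathrm{Gen}(\mathrm{Ext}(P_2,y))$$
is $1/4$-close to uniform. So at least half of the strings $q\in\{0,1\}^m$ have probability at least $2^{-m-1}$.

For each such $q$, some seed $y$ sends at least $2^{k-2-m}$ elements of $S$ to $q$. These have distinct second parts, because $q,y,p_2$ determine $p_1$. Join $(p_1,p_2)$ to all pairs $(q,p')$, where $q$ is obtained from some seed and $p'$ is a neighbor of $p_2$ in the graph of Theorem 4 with $t=k-2-m=\ell-\Delta-2$. For half of the strings $q$, half of the strings $p'$ are covered. ∎

### 2.3 Proof of Lemma 6

We use two kinds of hash functions. The first has few seeds, and its construction occupies Section 2.4.

**Lemma 9.** *For integers $L\le n$ and $\tau\ge\log n$ there is an explicit family of $\lesssim1+L/\tau$ maps on $\{0,1\}^L$, with output length at most $L$ and $\lesssim\tau$, such that for every $S$ with $|S|\le2^\tau$ the average size of the image of $S$ is at least $\frac34|S|$.*

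The second has a long seed and a small additive overhead. It is an extractor followed by a fingerprint, as in [BFL, BZ].

**Lemma 10.** *Let $\lambda\ge\log n$ and $\omega\lambda\le\kappa\le n$ be integers. There is an explicit map $h_\kappa:\{0,1\}^n\times\{0,1\}^d\to\{0,1\}^{\kappa+d}$, where $d=O(\lambda\log n)$ does not depend on $\kappa$, with the following property. Suppose $2^\kappa\le|\mathcal V|\le2^{\kappa+\lambda}$. For a uniform $v\in\mathcal V$ and a uniform seed, $v$ collides with another element of $\mathcal V$ with probability at most $2^{-3\lambda}$.*

*Proof.* Use Theorem 3(c) with $\epsilon=2^{-4\lambda}$. The outputs that have more than twice their uniform probability have total probability at most $2\epsilon$. Every other output has $O(2^{9\lambda})$ preimages (element, seed). Append the value of $f_v$ at an independent random point of the field of size $2^{14\lambda}$. The collision probability is at most $2\epsilon+O(2^{9\lambda})\,n\,2^{-14\lambda}\le2^{-3\lambda}$. ∎

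To prove Lemma 6 it suffices to give $\lesssim n(k+g)/g^2$ maps $\Psi_i$, with output length at most $k+g\,\omega^{O(1)}$, such that
$$\sum_i|\Psi_i(S)|\gtrsim|S|\qquad\text{whenever }2^{k-4g}\le|S|\le2^k.$$
Indeed, we then join $x$ to all triples $(i,\Psi_i(x),j)$, where $j$ takes $\omega^{O(1)}$ values, and pad these to a common length.

If $k\le20g$, use Lemma 9 with $\tau=20g$. So assume $k>20g$.

*Shortening the string.* Lemma 9 with $\tau=k$ gives $\lesssim n/k$ maps into $\{0,1\}^L$, where $L\le n$ and $L\lesssim k$. One of them sends $S$ onto a set $S_1$ with $|S_1|\ge|S|/2$. It remains to give $\lesssim(k/g)^2$ maps on $\{0,1\}^L$ whose images of $S_1$ have total size $\gtrsim|S_1|$.

*Cutting.* For $x\in S_1$, let $a(x)\le L$ be the largest multiple of $g$ such that more than $2^g$ elements of $S_1$ share their first $a(x)$ bits with $x$. There are $\lesssim k/g$ possible values. Put $S^a=\{x:a(x)=a\}$. The sets with $|S^a|\ge|S_1|/(2n+2)$ cover half of $S_1$. So it suffices to give, for each $a$, a family of $\lesssim k/g$ maps whose images of such a set have total size $\gtrsim|S^a|$.

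Write $x=(v,u)$, with head $v$ of length $a$ and tail $u$. At most $2^{-g}|S_1|$ heads occur in $S^a$. Each occurs with at most $2^{2g}$ tails: there are at most $2^g$ choices for the next $g$ bits, and then at most $2^g$ choices for the rest, by the maximality of $a(x)$.

*Hashing the tail.* Lemma 9 with $\tau=2g$ gives $\lesssim k/g$ maps on tails. Pad their outputs to a common length $b$ with $g\le b\lesssim g$. By averaging, one of these maps $E$ sends $S^a$ onto at least $\frac34|S^a|$ distinct pairs $(v,z)=(v,E(u))$.

The *weight* of a head is the number of these pairs in which it occurs. Delete the heads of weight at most $2^{g/2}$. This removes at most $2^{-g/2}|S_1|\le|S^a|/4$ pairs. We now give $\lesssim1$ maps on the remaining pairs.

*Hashing the head.* Put $\delta=g/(4b)\gtrsim1$ and $\lambda=\lfloor g/\omega^{\alpha-1}\rfloor$. Choose the constant $\alpha\ge2$ so large that the seed length $d$ of Lemma 10 is at most $\delta^{C_1}b$. Note that $\lambda\ge\log n$ and $\lambda\gtrsim g$. Theorem 5 gives a graph from $\{0,1\}^b$ to $\{0,1\}^d$ of degree $\lesssim1$. Let $z[j]$ be the $j$-th neighbor of $z$. Our maps are
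$$(v,z)\mapsto\bigl(z,\ h_\kappa(v,z[j])\bigr),\tag{2}$$
for all $j$ and all multiples $\kappa$ of $\lambda$ with $k-8g\le\kappa\le\min(k,n)$. Here $v$ is padded to $n$ bits. There are $\lesssim1$ maps, and their outputs have the required length.

Divide the heads into $\lesssim1$ groups so that the weights within a group differ by a factor of at most $2^\lambda$. Some group $\mathcal V$ has total weight $M\gtrsim|S^a|$. Weights are at most $2^{2g}$, so $2^{k-7g}\le|\mathcal V|\le2^k$. Therefore $2^\kappa\le|\mathcal V|\le2^{\kappa+\lambda}$ for one of our values of $\kappa$.

Let $\mathrm{Bad}(v)$ be the set of seeds for which $v$ collides under $h_\kappa$ with another element of $\mathcal V$. By Markov's inequality, at most a $2^{-2\lambda}$ fraction of the heads in $\mathcal V$ have $|\mathrm{Bad}(v)|\ge2^{d-\lambda}$. Their total weight is at most $2^{-\lambda}M$.

For every other head, Theorem 5 shows that fewer than $2^{\delta b}=2^{g/4}$ strings $z$ have all their neighbors in $\mathrm{Bad}(v)$. Since weights exceed $2^{g/2}$, at least $M/2$ pairs $(v,z)$ with $v\in\mathcal V$ have $z[j]\notin\mathrm{Bad}(v)$ for some $j$. For fixed $j$, the map (2) is injective on the pairs with this property. So the images have total size at least $M/2$. ∎

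### 2.4 Proof of Lemma 9

If $\tau\ge L$, use the identity. So fix $\log n\le\tau\le n$, and put
$$\mu=\lceil\tfrac14\log\log n\rceil,\quad e=\lceil\sqrt\mu\rceil,\quad T=2^\mu,\quad D=2^eT,\quad h_0=\lceil(\log n)/\mu\rceil,\quad\gamma=2^{-h_0}.$$
Then $1/\gamma\lesssim1$. The number $H$ of subsets of $\{1,\ldots,D\}$ of size less than $T$ satisfies $H\le2^D\le1/(4\gamma)$.

For $0\le h\le h_0$, a string has *height* $h$ if its length is $L_h=\tau T^h$. Note that $L_h\le n^3$. A family of maps on strings of height $h$ is *cheap* if it is explicit, has $\lesssim T^h$ seeds, and has output length $\lesssim\tau$.

The decoders in the following definitions may depend on the source and need not be efficient. Seeds are uniform and independent of the source.

**Definition.** A family $(E_y)$ is a $(t,\lambda,\epsilon)$-*hash* if every random variable $W$ with at most $2^t$ values has a decoder that, given $y$ and $E_y(W)$, lists at most $2^\lambda$ strings and includes $W$ with probability at least $1-\epsilon$.

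It is enough to check this for uniform $W$. Indeed, order the values of $W$ by decreasing probability. Then $W$ is a mixture of uniform distributions on initial segments. The decoder that lists the first $2^\lambda$ preimages is optimal for all these distributions at once.

For $\lambda=0$, the definition says that every set $S$ of size at most $2^t$ has average image size at least $(1-\epsilon)|S|$. For every constant $A$, every $t\lesssim1$ and every height,
$$\text{there is a cheap }(t,0,\gamma^A)\text{-hash.}\tag{3}$$
To see this, use Theorem 3(a) with $\sigma=1$, $\rho=\lceil t\rceil$ and $b=4\tau$, and keep only $\lceil2\rho T^h/\gamma^A\rceil$ of the seeds.

**Definition.** Let $\varphi$ be an explicit map that preserves height, and fix a set $S$ and a threshold $\theta$. A value of $\varphi$ is *rich* if it has more than $2^\theta$ preimages in $S$. Put $\varphi^*(w)=\varphi(w)$ if this value is rich, and $\varphi^*(w)=\bot$ otherwise.

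A family $(P_y)$ is a $(t,\theta,\lambda,\epsilon)$-*probe* for $\varphi$ if every $S$ with $|S|\le2^t$ has a decoder with the following property. For $W$ uniform on $S$, given $y$ and $P_y(W)$, it lists at most $2^\lambda$ values and includes $\varphi^*(W)$ with probability at least $1-\epsilon$.

The next lemma is the recursion described in the overview.

**Lemma 11.** *Let $A\ge1$ be a constant, let $1\le J\le\lceil\sqrt{\log\log n}\rceil$, and let $t_0,\ldots,t_J\ge0$ with $t_J\lesssim1$. Suppose that for every height, every $j<J$ and every explicit $\varphi$ there is a cheap $(t_j,t_{j+1},\lambda,\gamma^{A+6})$-probe, constructed uniformly. Then for every height there is a cheap $(t_0,\lambda/\gamma^3,\gamma^A)$-hash.*

*Proof.* Cut a string $w$ of height $h\ge1$ into $T$ equal pieces. View them as the coefficients of a polynomial over the field of size $2^{L_{h-1}}$. Let $B_1(w),\ldots,B_D(w)$ be its values at $D$ fixed points. These have height $h-1$, and any $T$ of them determine $w$. For $|I|<T$, let $\varphi_I(w)=(B_i(w))_{i\in I}$, padded to height $h$.

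Take a $(t_J,0,\gamma^{A+6})$-hash from (3) for each height. Choose $N\lesssim1$ so that at every height $h$ this hash and all the probes have at most $NT^h$ seeds.

We define a family $E^{h,r}$ on strings of height $h$, with $ND^r$ seeds. For $r\ge1$, its seed is a pair $(i,y')$ with $1\le i\le D$ and $y'$ one of $ND^{r-1}$ seeds. If $h=0$, the output is $w$. If $h>r$, it is empty. Otherwise it consists of:

1. the hash from (3), and the probes for all $j<J$ and all $\varphi_I$, applied to $w$;
2. $E^{h-1,r-1}_{y'}(B_i(w))$;
3. $E^{h,r-1}_{y'}(w)$.

Each map in item 1 uses the whole seed, reduced modulo its own number of seeds. Since $ND^r\ge NT^h$, this at most doubles its error.

Put $\eta=2H\gamma^{A+6}$. We claim that for $0\le j\le J$, the family $E^{h,r}$ is a $(t_j,\lambda_r,\epsilon(h,r,j))$-hash, where
$$\lambda_r=(2^r-1)H\lambda,\qquad\epsilon(h,r,j)=4^r\bigl(\eta+2^{-e(r-h-J+j)}\bigr).$$

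We use induction on $r$. The case $h=0$ is immediate. If $h>r$, the error bound exceeds one. If $j=J$, the hash in item 1 suffices. In the remaining case, let $W$ be uniform on a set $S$ with $|S|\le2^{t_j}$.

Let $\Phi(w)=(\varphi_I^*(w))_I$, with threshold $t_{j+1}$. Item 1 gives a list of size $2^{H\lambda}$ for $\Phi(W)$, with error at most $\eta$. For each fixed $i$, item 2 gives a list of size $2^{\lambda_{r-1}}$ for $B_i(W)$, with error at most $\epsilon(h-1,r-1,j)$. Define
$$S_i(w)=\{w'\in S:\ \Phi(w')=\Phi(w),\ B_i(w')=B_i(w)\}.$$

For each $w\in S$ we have
$$\Pr_i\bigl[|S_i(w)|>2^{t_{j+1}}\bigr]\le2^{-e}.\tag{4}$$
This is clear if $|S|\le2^{t_{j+1}}$. Otherwise the empty set gives a rich value, so we can choose a maximal $I$ with $|I|<T$ and $\varphi_I^*(w)\ne\bot$. All elements of $S_i(w)$ agree with $w$ on the symbols indexed by $I\cup\{i\}$. If $i\notin I$, there are at most $2^{t_{j+1}}$ such elements, either by maximality or because $T$ symbols determine $w$. Finally, $\Pr[i\in I]<T/D=2^{-e}$.

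Given $i$ and the set $S_i(W)$, the string $W$ is uniform on that set and independent of $y'$. So for each candidate pair $(\Phi(W),B_i(W))$ we decode item 3 using the corresponding set. We use the induction hypothesis with $j+1$ if this set has size at most $2^{t_{j+1}}$, and with $j$ otherwise.

The resulting list has size at most $2^{H\lambda+2\lambda_{r-1}}=2^{\lambda_r}$. By (4), its error is at most
$$\eta+\epsilon(h-1,r-1,j)+\epsilon(h,r-1,j+1)+2^{-e}\epsilon(h,r-1,j)\le\epsilon(h,r,j).$$
This proves the claim.

Now take $s=\lceil(A+5)h_0/e\rceil$ and $r=h+J+s$. Then $r\le2h_0$, so $\lambda_r\le\lambda/\gamma^3$ and
$$\epsilon(h,r,0)\le\gamma^{-4}\bigl(\eta+\gamma^{A+5}\bigr)\le\gamma^A.$$
The recursion tree has fewer than $2^{r+1}\lesssim1$ nodes. Each contributes $\lesssim\tau$ output bits and takes polynomial time. The number of seeds is $NT^h2^{\mu(J+s)+er}$, and $\mu(J+s)+er=O(\log n/\sqrt\mu)$. So the family is cheap. ∎

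We construct two probes. The first needs a family that retains a small fraction of the entropy of its input. The proof combines the analysis of multiplicity codes in [Kop, KT] with the method of multiplicities [DKSS].

**Lemma 12.** *Let $\beta=\gamma^A$ for a constant $A$, and let $s$ be an integer with $\log n\le s\lesssim\tau$. For every height there is a cheap family $(Z_y)$ with the following property. Given any sets $R_y$ of size at most $2^s$, at most $2^{O(s\log n)}$ strings $w$ satisfy $Z_y(w)\in R_y$ for at least a $\beta$ fraction of the seeds.*

*Proof.* Put $L=L_h$, $b=\max(s,\tau)$ and $N=\lceil32L/(\beta b)\rceil$. Take a prime $q$ with $n^{10}<q\le2n^{10}$. For $y\in\{1,\ldots,N\}\subset\mathbb F_q$, define
$$Z_y(w)=f_w\bmod(X-y)^{2b}.$$
This family is cheap. We may assume that $R_y$ consists of polynomials of degree less than $2b$.

For $Q\in\mathbb F_q[X,Y_0,\ldots,Y_{s-1}]$ and $\psi\in\mathbb F_q[X]$, write $Q[\psi]=Q(X,\psi,\psi',\ldots,\psi^{(s-1)})$. We seek a nonzero $Q$ of degree less than $\lceil\beta Nbs/2\rceil$ in $X$ and total degree at most $16s$ in the other variables. We require that $(X-y)^{bs}$ divide $(\partial Q)[\psi]$ for all $y$, all $\psi\in R_y$, and all partial derivatives $\partial$ of order less than $s$ in the $Y$ variables.

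There are at most $N2^s\binom{2s-1}{s}bs\le8^sNbs$ homogeneous linear conditions. There are at least $\frac12\beta Nbs\binom{17s}{s}\ge\frac12\beta Nbs\,17^s$ unknowns. Since $2^s\ge n>2/\beta$, such a $Q$ exists.

Suppose $Z_y(w)=\psi\in R_y$. Then $(X-y)^b$ divides $f_w^{(i)}-\psi^{(i)}$ for all $i<s$. By Taylor expansion in the $Y$ variables, $(X-y)^{bs}$ divides $Q[f_w]$. On the other hand,
$$\deg Q[f_w]<\tfrac12\beta Nbs+16sL\le\beta Nbs<q.$$
So $Q[f_w]=0$ for every string $w$ counted in the lemma.

It remains to count these solutions. Put $Q_0=Q$. Let $Q_{i+1}$ be the derivative of $Q_i$ with respect to the variable $Y_{j_i}$ of largest index occurring in it. As $q>16s$, this sequence reaches a nonzero polynomial in $X$ alone within $16s$ steps.

For each solution $f=f_w$ there is therefore an $i$ with $Q_i[f]=0$ and $Q_{i+1}[f]\ne0$. The latter polynomial has degree less than $q$, so it is nonzero at some $\xi\in\mathbb F_q$. Differentiating $Q_i[f]=0$ exactly $m\ge1$ times expresses $Q_{i+1}[f]\cdot f^{(j_i+m)}$ in terms of $X$ and lower derivatives of $f$. Hence $i$, $\xi$ and $f(\xi),\ldots,f^{(j_i)}(\xi)$ determine all derivatives of $f$ at $\xi$. They determine $f$, since $\deg f<q$. So there are at most $16s\,q^{s+1}$ solutions. ∎

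**Lemma 13.** *Let $A$ be a constant, $\log^3n\le\theta\lesssim\tau$ and $0<t\le\omega\theta$. For every height and every explicit $\varphi$ there is a cheap $(t,\theta,1,\gamma^A)$-probe.*

*Proof.* Put $\sigma=\lceil\theta/\log^2n\rceil$, $\rho=\lceil t/\sigma\rceil\lesssim1$ and $\beta=\gamma^{A+1}$. Take $(Z_y)$ from Lemma 12 with $s=6\sigma$. Take $G$ from Theorem 3(a), with $b$ equal to the output length of $Z_y$. The probe is
$$P_y(w)=\bigl(z,\ G(\varphi(w),z)\bigr),\qquad z=Z_y(w).$$
It is cheap.

Let $W$ be uniform on $S$, and order $\varphi(S)$ by decreasing probability. The decoder lists $\bot$ and the first value consistent with the output. Let $\mathrm{Bad}(v)$ be the set of $z$ for which $G(v,z)=G(v',z)$ for some earlier $v'$. The decoder can fail only if $\varphi(W)$ is rich and $Z_y(W)\in\mathrm{Bad}(\varphi(W))$.

By Theorem 3(a), the average of $|\mathrm{Bad}(v)|$ over any initial segment of $\varphi(S)$ is at most $L_h\rho2^\sigma$. The same bound therefore holds for the expectation of $|\mathrm{Bad}(\varphi(W))|$. So, except with probability $\beta$,
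$$|\mathrm{Bad}(\varphi(W))|\le L_h\rho2^\sigma/\beta\le n^52^\sigma\le2^s.$$

Fix a rich value $v$ with $|\mathrm{Bad}(v)|\le2^s$. By Lemma 12, at most $2^{O(s\log n)}\le2^{\theta/2}$ of its preimages land in $\mathrm{Bad}(v)$ for a $\beta$ fraction of the seeds or more. It has more than $2^\theta$ preimages. The total error is thus at most $2\beta+2^{-\theta/2}\le\gamma^A$. ∎

Apply Lemmas 11 and 13 with $J=\lceil\sqrt{\log\log n}\rceil$ and $t_j=\max(\tau/\omega^j,\log^3n)$. Since $\omega^J\ge n$, we have $t_J=\log^3n$. We obtain, for every height,
$$\text{a cheap }(\tau,\lambda,\gamma^8)\text{-hash }(E_y),\quad\text{where }\lambda=\gamma^{-3}\lesssim1.\tag{5}$$
This hash still leaves a list of candidates. It yields a second probe that leaves only one.

**Lemma 14.** *Let $\lambda$ be as in (5), and put $\theta=2\lambda+4\log n$. For every height and every explicit $\varphi$ there is a cheap $(\tau,\theta,0,\gamma^7)$-probe.*

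*Proof.* View the outputs of $E_y$ as elements of a field of characteristic two. Define
$$P_y(w)=\bigl(E_y(\varphi(w)),\ z,\ f_{\varphi(w)}(z)\bigr),\qquad z=E_y(w).$$
From the first component, the decoder for $\varphi(W)$ computes a list $\Lambda$ of at most $2^\lambda$ values. If exactly one $v\in\Lambda$ agrees with the third component, and this $v$ is rich, we output $v$. Otherwise we output $\bot$.

Except with probability $\gamma^8$, the list contains $\varphi(W)$. If it does and $\varphi(W)$ is not rich, our answer is $\bot$, which is correct.

Now condition on $\varphi(W)=v$, where $v$ is rich. Then $\Lambda$ depends only on $y$. Let $R_y$ be the set of points at which $f_v$ agrees with $f_{v'}$ for some $v'\in\Lambda\setminus\{v\}$. It has size at most $2^\lambda L_h$.

Apply (5) to the uniform distribution on $S\cap\varphi^{-1}(v)$. For each $y$, at most $2^\lambda|R_y|$ strings are both correctly listed and mapped into $R_y$. Therefore
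$$\Pr[z\in R_y]\le\gamma^8+2^{2\lambda}L_h/2^\theta\le\gamma^8+1/n.$$
If $v\in\Lambda$ and $z\notin R_y$, we output $v$. The total error is at most $2\gamma^8+1/n\le\gamma^7$. ∎

Apply Lemma 11 once more, with $A=1$, $J=1$, $t_0=\tau$, $t_1=\theta\lesssim1$ and the probes of Lemma 14. This gives a cheap $(\tau,0,\gamma)$-hash at every height, and $\gamma\le1/4$.

Pad an $L$-bit input to the least possible height $h$. Then $T^h\lesssim1+L/\tau$. If the output of the hash is longer than $L$, use the identity instead. This proves Lemma 9, and with it Theorem 1. ∎

**Note.** For fixed $\varepsilon$, the second item of Corollary 2 cannot be improved by more than a factor $n^{o(1)}$. This follows from a pigeonhole argument of the kind used for the lower bound in [BMVZ].

**Proposition 15.** *Let $f$ be computable and $c\ge1$. Suppose that for every $x\in\{0,1\}^n$ the first $M$ entries of $f(x)$ contain a program for $x$ of length at most $2C(x)+c$. Then $M=\Omega(n/(c+\log n))$, with a constant depending only on $f$ and $U$.*

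*Proof.* Put $m=c+A\lceil\log n\rceil$ for a large constant $A$, and suppose $(m+1)M\le n/2$. Associate with $x$ the set of strings of length at most $m$ among the first $M$ entries of $f(x)$. There are at most $2^{(m+1)M}\le2^{n/2}$ such sets, so some set is associated with more than $M$ strings.

Take the first such set and the first $M+1$ strings associated with it. Each is computable from $n,m,M$ and an index, all of which are at most $n$. So each has complexity at most $(A/2)\log n$ if $A$ is large enough. The set must then contain a program for each of these $M+1$ strings, although it has at most $M$ elements. ∎
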